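\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname*{\mathbb{P}}}
\newcommand{\Var}{\operatorname*{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
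\newcommand{\col}{\mathrm{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Sharp Computational Threshold for Clustering\\ Mixtures of Bounded Covariance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform mixture of $k$ distributions with covariance at most $I_d$ can be clustered in polynomial time once its means are $C\sqrt k$ apart. This separation is called optimal because, below it, heavy tails can make the clusters ambiguous. We show that efficient algorithms need it even when there is no ambiguity.

We consider components whose tail in every direction is at most $e^{-t^2/2}+\tau$, for an arbitrarily small constant $\tau>0$. For these, separation $O(\sqrt{\log k})$ is information-theoretically enough to label $99\%$ of the samples correctly. For every fixed $k$ and $\eta>0$, we prove the following.
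\begin{itemize}[leftmargin=*]
\item At separation $(1-\eta)\sqrt{2k}$, beating random guessing by any constant takes time $d^{(\log d)^{1-o(1)}}$, assuming the randomized Exponential Time Hypothesis. The hard mixtures contain no outliers, and the algorithm may use any polynomial number of samples.
\item At separation $(1+\eta)\sqrt{2k}$, one principal component beats random guessing. The computational threshold for non-trivial clustering is therefore exactly $\sqrt{2k}$.
\end{itemize}
For mixtures with minimum weight $\alpha$, we show that separation of order $1/\sqrt\alpha$ is computationally necessary already for two components.

The reduction encodes a formula with $N$ clauses as an alternating bilinear form in dimension $N^{1/2+o(1)}$, and hides the cluster means in the table of values of that form. Each sample reads the table at a randomly chosen scale. This keeps sparse directions from looking like clusters, and removes the need for any small-set expansion hypothesis.
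\end{abstract}

\section{Introduction}

Given samples from a mixture $D=\frac1k\sum_{i=1}^kP_i$ on $\R^d$, the clustering problem asks us to recover the component that produced each sample. The basic question is how far apart the component means must be for this to be possible in polynomial time. It has driven more than two decades of work on spectral and convex methods~\cite{VW02,AM05,KK10,AS12,HL18,KSS18,LL22}.

Suppose we assume only that each $P_i$ has covariance at most $I_d$. Then separation $C\sqrt k$ suffices for a large constant $C$~\cite{DKKLT22}. Diakonikolas, Kane, Lee and Pittas~\cite{DKLP23} extended this to components with different unknown scales $\sigma_i$, under separation $C(\sigma_i+\sigma_j)\sqrt k$. For general weights at least $\alpha$, they find a refinement of the true clustering under separation $C(\sigma_i+\sigma_j)/\sqrt\alpha$.

These bounds are optimal in an information-theoretic sense. A distribution with unit variance can put mass $1/k$ at distance about $\sqrt k$ from its mean. At smaller separations, the tails of some components can therefore imitate other components, and the mixture does not determine its clusters.

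\paragraph{Motivation: mixtures whose clusters are well defined}
That argument concerns only distributions for which Chebyshev's inequality is nearly tight at probability about $1/k$. If the tails decay quickly down to that probability, the clusters are already determined at separation $O(\sqrt{\log k})$. One would like an algorithm that finds them in this case. Known algorithms do go below $\sqrt k$ for Gaussian components~\cite{VW02,LL22}, and for components whose higher moments have sum-of-squares certificates~\cite{HL18,KSS18,DHPT25}. Both hypotheses are much stronger than what identifiability requires. This leaves the following question.
\begin{quote}
{\em Is separation $\sqrt k$ needed only to exclude ambiguous mixtures, or do efficient algorithms need it even when the clusters are unique and almost disjoint?}
\end{quote}
We show that efficient algorithms need it, and we determine the exact constant at which non-trivial clustering becomes tractable.

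\paragraph{Why lower bounds with outliers do not apply}
The closest earlier result is due to Hopkins and Li~\cite{HL19}. It concerns robust mean estimation, and it rests on a strengthened small-set expansion hypothesis. There, a small set of outliers is displaced in a hidden direction, and the outliers may have any distribution. A hard clustering instance is far more constrained. Every sample must belong to a displaced set. Each of these sets must have variance at most one in every direction, including the direction in which it is displaced by about $\sqrt k$. Finally, none of the sets may contain any further cluster.

\subsection{Our results}

We use the following strengthening of bounded covariance.

\begin{definition}[Light components]\label{def:light}
A distribution on $\R^d$ with mean $\mu$ is \emph{$\tau$-light} if its covariance is at most $I_d$ and
\[
\Pr[\ip{X-\mu}{v}\ge t]\le e^{-t^2/2}+\tau\qquad\text{for all unit vectors $v$ and all $t\ge0$.}
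\]
We write $\cM(k,\Delta,\tau)$ for the class of uniform mixtures of $k$ $\tau$-light distributions whose means are at pairwise distance at least $\Delta$.
\end{definition}

The class $\cM(k,\Delta,1)$ is the usual class of bounded covariance mixtures. Decreasing $\tau$ shrinks the class and so strengthens a lower bound.

A clustering algorithm receives $n$ independent samples and gives each a label in $[k]$. Its \emph{accuracy} is the fraction of correct labels, maximized over permutations of $[k]$. Random guessing has accuracy $1/k+o(1)$. An algorithm \emph{achieves} a given accuracy on a class if there is a polynomial $n_0(d)$ such that it reaches that accuracy with probability at least $2/3$, for every mixture in the class and every $n\ge n_0(d)$. Parameters other than $n$ and $d$ are constants, on which the algorithm and $n_0$ may depend arbitrarily.

Light components make the statistical problem easy.

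\begin{proposition}[Identifiability]\label{prop:stat}
Let $\tau\le 1/(1000k)$ and $\Delta\ge10\sqrt{2\ln(1000k)}$. An estimator with unbounded running time achieves accuracy $0.99$ on $\cM(k,\Delta,\tau)$, with $n_0(d)=d\cdot\poly(k)$.
\end{proposition}

Our main result is that light components do not move the computational threshold at all. It assumes the randomized Exponential Time Hypothesis (ETH): for some $c>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time $2^{cN}$.

\begin{theorem}[Sharp threshold]\label{thm:main}
Fix $k\ge2$ and $\eta,\tau,\beta,\gamma\in(0,1)$.
\begin{enumerate}[leftmargin=*]
\item\label{it:hard} Assume randomized ETH. No algorithm with running time $(nd)^{(\log nd)^{1-\gamma}}$ achieves accuracy $1/k+\beta$ on $\cM(k,(1-\eta)\sqrt{2k},\tau)$. No such algorithm can even distinguish these mixtures from a single $\tau$-light distribution.
\item\label{it:easy} A polynomial-time algorithm achieves accuracy $1/k+\eta/(100k^2)$ on $\cM(k,(1+\eta)\sqrt{2k},1)$.
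\end{enumerate}
\end{theorem}

Thus, for large $k$, there is an exponential gap between the statistical separation $O(\sqrt{\log k})$ and the computational separation $\sqrt{2k}$. At separation $C\sqrt k$, the algorithms of~\cite{DKKLT22,DKLP23} have accuracy $0.95$. Theorem~\ref{thm:main} shows that their separation is optimal among efficient algorithms up to the constant, even on identifiable instances.

The dependence on the minimum weight is also optimal, and two components suffice to show it.

\begin{corollary}[Two components]\label{cor:two}
Assume randomized ETH. Fix $\tau>0$ and $\alpha=1/k$ for an integer $k\ge2$. Consider mixtures $\alpha P_1+(1-\alpha)P_2$ of $\tau$-light distributions whose means are at least $0.9/\sqrt\alpha$ apart. No polynomial-time algorithm with sample access outputs, with probability $2/3$ on every such mixture, a list containing a vector within $0.2/\sqrt\alpha$ of the mean of $P_1$.
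\end{corollary}

In particular, the error $O(1/\sqrt\alpha)$ of list-decodable mean estimation, which is the main subroutine of~\cite{DKKLT22,DKLP23}, cannot be improved for light inliers. This holds for lists of any polynomial size, and even when the outliers form one light cluster.

\begin{remark}[Scope]
The lower bound is quasi-polynomial, and we do not prove NP-hardness. We give no bound on moments of order $p>2$ for the hard components, so the theorem does not settle clustering under bounded but uncertified higher moments. Some slack $\tau>0$ is necessary: for $\tau=0$ the components are sub-Gaussian, and for fixed $k$ they can be clustered in polynomial time at separation polylogarithmic in $k$~\cite{DHPT25}.
\end{remark}

\subsection{Technical overview}

We start from a formula with at most one satisfying assignment. We must sample from a mixture whose means encode that assignment, without knowing it.

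\paragraph{Sampling with an unknown label}
Suppose the assignment is encoded by a $\pm1$ vector $x$. Suppose also that we can pick a random tuple of $J=2^h-1$ coordinates on which $x$ must be a Hadamard codeword, with an unknown index $s^*\in\F_2^h$. We color all $2^h$ possible indices at random with $k$ colors. The sample has $k$ blocks, and each Hadamard codeword is added to the block of its color. The sample's cluster is the color of $s^*$.

The true codeword moves the sample toward a copy of $x$ in the corresponding block. The other codewords act as noise. Parseval's identity bounds the covariance of this noise with essentially no loss, which gives the constant $\sqrt2$. Three kinds of directions could still make a component fail to be light.

\paragraph{Pieces of the true codeword}
Along the restriction of $x$ to a subset of coordinates, the displacement of a sample is $\sqrt k$ times the fraction of its tuple lying in the subset. To keep the variance bounded, the tuples must be very good samplers. We take $x$ to be the table of an alternating form $(a,b)\mapsto b\cdot Ba$ over a large field $\F$. Each tuple lies in one row $a$. The table is invariant under $\mathrm{SL}_2(\F)$, and this symmetry makes the rows good samplers (Lemma~\ref{lem:sampling}).

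\paragraph{False codewords}
Any other vector that correlates with Hadamard codewords on many tuples would create additional clusters. We project the samples onto the space of invariant tables in which row $a$ uses only certain allowed frequencies. We show that a vector in this space with large Fourier coefficients on many rows yields a matrix $B'$ for which $B'a$ is allowed for every $a$ (Lemma~\ref{lem:unique}).

It remains to choose the allowed frequencies so that $B'$ must encode the satisfying assignment. In other words, we must verify a formula of size $N$ from a single pair $(a,Ba)$ with $a\in\F^m$ uniform. The ambient dimension is exponential in $m$, so we need $m\ll N$. Matrix identities can be verified from such a pair, and one product of $m\times m$ matrices can perform $m^{2-o(1)}$ independent multiplications. This gives $m=N^{1/2+o(1)}$ (Section~\ref{sec:encoding}).

\paragraph{Sparse directions}
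A direction supported on about a $1/(kJ)$ fraction of the coordinates meets a tuple with probability about $1/k$. When it does, the sample has a projection of size about $\sqrt k$ on it. This happens whether or not the formula is satisfiable. Excluding such directions is the role that small-set expansion plays in earlier reductions.

We leave these directions in place and choose $J$ at random from many widely spaced scales. If $J$ is much larger than the inverse density of the direction, the projection is a sum of many small terms. If $J$ is much smaller, the tuple almost always misses the support. Each coordinate of a direction is therefore troublesome at only one scale, whereas the clusters are present at every scale (Lemma~\ref{lem:good}).

\subsection{Related work}

\paragraph{Mixture models}
Spectral algorithms under covariance bounds were developed in~\cite{AM05,KK10,AS12}. The results of~\cite{DKKLT22,DKLP23} use list-decodable learning, following~\cite{CSV17}. Sum-of-squares algorithms reach smaller separations when higher moments are certifiably bounded~\cite{HL18,KSS18}, a property of all sub-Gaussian distributions~\cite{DHPT25}. Without certificates, Hopkins and Tiegel~\cite{HT26} give guarantees that depend polynomially on $d$.

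Known lower bounds for Gaussian mixtures apply to restricted classes of algorithms~\cite{DKPZ23,CV26}, or use lattice or average-case assumptions~\cite{BRST21,BB20}. They need either a growing number of components or a limit on the number of samples. To our knowledge, Theorem~\ref{thm:main} is the first lower bound from ETH for clustering identifiable, mean-separated mixtures.

\paragraph{Robust statistics}
Lightness implies resilience, the condition that Steinhardt, Charikar and Valiant~\cite{SCV18} showed to be information-theoretically sufficient for robust estimation. Hopkins and Li~\cite{HL19} proved that certifying resilience is hard under the small-set expansion hypothesis. For the estimation problem itself, they also assumed that the non-expanding set is unique. Small-set expansion underlies the hardness of robust subspace recovery as well~\cite{HM13}. Approximating the $2\to4$ norm is hard under ETH~\cite{BBHKSZ12}, but that is a certification problem and does not provide a mixture to be learned.

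\paragraph{Sources of the techniques}
Quasi-polynomial lower bounds from tests that read about $\sqrt N$ bits appear in~\cite{AIM14}. Linear encodings over subspaces are central to~\cite{KS13,KMS17}. Imposing consistency by an orthogonal projection follows~\cite{GRSW16}, and analyzing linearity tests by additive combinatorics follows~\cite{Sam07}. Our encoding combines Freivalds' test~\cite{Fre79}, routing as in~\cite{PS94}, and the use of progression-free sets to isolate products~\cite{RS78,CW90}. We do not use the PCP theorem.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and the external results we use. Section~\ref{sec:main} presents the reduction, states its guarantees, and derives the lower bound. Sections~\ref{sec:encoding}, \ref{sec:subspace} and~\ref{sec:tails} analyze its three ingredients, and Section~\ref{sec:wrapup} combines them. Section~\ref{sec:upper} proves the two upper bounds.

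\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $e_1,\dots,e_k$ for the standard basis of $\R^k$, $\one$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm on $\R^k$. We put $\bar e_i=e_i-\one/k$. Inner products and norms of functions on a finite set are taken with respect to the uniform probability measure.

Throughout, $\F$ is a field of characteristic two with $q>2$ elements, and $\psi(u)=(-1)^{\mathrm{Tr}(u)}$, where $\mathrm{Tr}:\F\to\F_2$ is the trace. The characters $b\mapsto\psi(b\cdot c)$, for $c\in\F^m$, form an orthonormal basis of the real functions on $\F^m$. For $v:\F^m\times\F^m\to\R$, the Fourier coefficients of row $a$ are
\[
\hat v(a,c)=\E_b\,v(a,b)\,\psi(b\cdot c).
\]
An element $g\in\mathrm{SL}_2(\F)$ acts on pairs by $g(a,b)=(g_{11}a+g_{12}b,\ g_{21}a+g_{22}b)$. A function on pairs is \emph{invariant} if this action preserves it. A \emph{cone} is a set closed under multiplication by nonzero scalars.

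\subsection{Useful facts}

The first fact combines the isolation lemma for 3CNFs with the sparsification lemma. Sparsification writes a formula as a disjunction of formulas with linearly many clauses, and so it preserves the promise of having at most one solution.

\begin{fact}[\cite{CIKP08,IPZ01}]\label{fact:eth}
Assume randomized ETH. No bounded-error algorithm decides in time $2^{o(N)}$ whether a 3CNF with $N$ clauses is satisfiable, even if it is promised to have at most one satisfying assignment.
\end{fact}

\begin{fact}[\cite{Beh46}]\label{fact:behrend}
As $p\to\infty$, there are sets $Y\subseteq\Z/p\Z$ of size $p^{1-o(1)}$ in which $y+y'=2y''$ implies $y=y'=y''$.
\end{fact}

\begin{fact}[Rearrangeable networks~\cite{Ben65}]\label{fact:benes}
Let $\Omega$ be a finite set. Every permutation of $\Omega^r$ is a composition of $2r-1$ permutations, each of which changes only one specified coordinate. The factors can be found in time $\poly(|\Omega|^r)$.
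\end{fact}

The last fact is the Balog--Szemer\'edi--Gowers theorem (see~\cite{TV06}) followed by the polynomial Freiman--Ruzsa theorem~\cite[Theorem 1.2]{GGMT25}.

\begin{fact}\label{fact:pfr}
There is an absolute constant $C$ with the following property. Let $S$ be a nonempty subset of a finite vector space over $\F_2$, and suppose that at least $\delta|S|^3$ quadruples in $S^4$ sum to zero. Then there is an $\F_2$-subspace $H$ with $|H|\le|S|$, some coset of which contains at least $(\delta/2)^C|S|$ points of $S$.
\end{fact}

\section{Main reduction and result}\label{sec:main}

The reduction uses the following encoding, which is proved in Section~\ref{sec:encoding}. We discard variables that do not occur in the formula.

\begin{proposition}[Verification from one matrix--vector product]\label{prop:encoding}
Fix $\gamma>0$. From a 3CNF $\varphi$ with $N$ clauses, one can compute in polynomial time an integer $m=O_\gamma(N^{1/2+\gamma})$ and a list of quadratic forms over $\F_2$ in $2m$ variables. For every $\F$, their common zero set $\cZ\subseteq\F^m\times\F^m$ has the following properties. Call $B\in\F^{m\times m}$ a \emph{solution} if $(a,Ba)\in\cZ$ for all $a$.
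\begin{enumerate}[leftmargin=*]
\item Every $(a,c)\in\cZ$ satisfies $a\cdot c=0$.
\item The solutions are in bijection with the satisfying assignments of $\varphi$.
\item If $B$ is not a solution, then $\Pr_a[(a,Ba)\in\cZ]\le2/q$.
\end{enumerate}
\end{proposition}

\begin{construction}\label{con:main}
The input is a formula $\varphi$, an integer $k\ge2$, and parameters $\eta,\tau,\rho,\gamma\in(0,1/2]$.

\emph{Setup.} Let $\theta$ be the largest power of two below $(\eta\tau\rho/k)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Let $q=\theta^{-3/\theta-3}$. Choose a positive rational $\kappa$, with $O(\log(k/\eta))$ bits, such that $(1-\eta)^2k\le\kappa^2\le(1-\eta)k$. Take $m$ and $\cZ$ from Proposition~\ref{prop:encoding}, and define
\[
W=\{v:\F^m\times\F^m\to\R\ :\ v\text{ is invariant, and }\hat v(a,c)=0\text{ whenever }(a,c)\notin\cZ\}.
\]
Let $d=kq^{2m}$. Identify $\R^d$ isometrically with the space of functions $V=(v_1,\dots,v_k):\F^m\times\F^m\to\R^k$. We call $v_i$ the $i$th \emph{block} of $V$. Let $\Pi$ be the orthogonal projection onto $W^k$.

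\emph{Drawing a sample.}
\begin{enumerate}[leftmargin=*]
\item Choose $\ell\in[1/\theta]$ uniformly. Put $h=(3\ell+3)\log_2(1/\theta)$ and $J=J_\ell=2^h-1$.
\item Choose $a,b_1,\dots,b_h\in\F^m$ independently and uniformly. For $z\in\F_2^h$, put $b_z=\sum_jz_jb_j$. For a function $V$ and $s\in\F_2^h$, define
\[
G_V(s)=\frac1J\sum_{z\ne0}(-1)^{s\cdot z}\,V(a,b_z)\in\R^k .
\]
\item Choose a uniformly random function $\col:\F_2^h\to[k]$.
\item Output the vector $X\in\R^d$ defined by
\begin{equation}\label{eq:sample}
\ip XV=\kappa\sum_{s\in\F_2^h}\ip{\bar e_{\col(s)}}{G_{\Pi V}(s)}\qquad\text{for all }V.
\end{equation}
\end{enumerate}
Let $D_\varphi$ be the distribution of $X$.
\end{construction}

We write $\omega=(\ell,a,b_1,\dots,b_h)$ for the choices made before the coloring. The scales satisfy
\begin{equation}\label{eq:scales}
\theta^{-5}\le J_\ell<q\qquad\text{and}\qquad J_{\ell+1}\ge\theta^{-3}J_\ell .
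\end{equation}

\begin{theorem}[Main result, formal statement]\label{thm:formal}
Let $\varphi$ have $N$ clauses and at most one satisfying assignment. Construction~\ref{con:main} has $\log d\le\poly(k/(\eta\tau\rho))\cdot O_\gamma(N^{1/2+\gamma})$, and the following hold.
\begin{enumerate}[leftmargin=*]
\item\label{it:basic} A sample from $D_\varphi$ can be drawn in time $\poly(d,N)$. It satisfies $\|X\|\le d$ and $\E XX^\top\preceq I_d$.
\item\label{it:no} If $\varphi$ is unsatisfiable, then $D_\varphi$ is $\tau$-light.
\item\label{it:yes} If $\varphi$ is satisfiable, then $D_\varphi=\frac1k\sum_iP_i$ for $\tau$-light distributions $P_i$. Their means satisfy
\[
\ip{\mu_i}{\mu_j}=\kappa^2\ip{\bar e_i}{\bar e_j}\qquad\text{and}\qquad\Var_{X\sim P_i}\ip X{\mu_j}\le\rho^2\qquad\text{for all }i,j.
\]
In particular, $\|\mu_i-\mu_j\|=\sqrt2\kappa\ge(1-\eta)\sqrt{2k}$ for $i\ne j$.
\item\label{it:test} There is a deterministic $\poly(d,N)$-time test on vectors $u$ with $\|u\|\le1$. If $\varphi$ is unsatisfiable, it rejects every $u$. If $\varphi$ is satisfiable, it accepts whenever $|\ip u{\mu_i}|\ge\rho$ for some $i$.
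\end{enumerate}
\end{theorem}

We first deduce the lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:hard}]
Decreasing $\eta,\tau,\gamma$ only strengthens the claim, so assume that they are at most $1/2$. Apply Theorem~\ref{thm:formal} with $\rho=\beta/(300k)$ and with $\gamma/4$ in place of $\gamma$. Give the algorithm $n=\max(n_0(d),d^5)$ samples $X_1,\dots,X_n$ from $D_\varphi$, and stop it if it exceeds its time bound. The logarithm of the total time is
\[
O\big((\log d)^{2-\gamma}\big)=O\big(N^{(1/2+\gamma/4)(2-\gamma)}\big)=O\big(N^{1-\gamma^2/4}\big).
\]
By Fact~\ref{fact:eth}, it suffices to decide $\varphi$ from the output. For the distinguishing problem, Items~\ref{it:no} and~\ref{it:yes} of Theorem~\ref{thm:formal} do this directly.

For clustering, let $\hat y_1,\dots,\hat y_n$ be the output labels, and put $u_j=\frac1n\sum_{t:\hat y_t=j}X_t$. Answer ``satisfiable'' if, for some $j$, the vector $u_j/2$ has norm at most one and passes the test of Item~\ref{it:test}. This never happens when $\varphi$ is unsatisfiable.

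Now let $\varphi$ be satisfiable, and let $y_t$ be the true labels. Each of the following two events fails with probability at most $0.01$.
\begin{itemize}[leftmargin=*]
\item We have $\frac1n\sum_tX_tX_t^\top\preceq2I_d$, and hence $\|u_j\|\le2$ for all $j$. Indeed, the expected squared Frobenius distance of this matrix from $\E XX^\top$ is at most $d^4/n\le1/d$.
\item We have $\frac1n\sum_t\sum_j|\ip{X_t-\mu_{y_t}}{\mu_j}|\le100k\rho$. This follows from Item~\ref{it:yes} and Markov's inequality.
\end{itemize}
With probability more than $1/2$, both events hold and the accuracy is at least $1/k+\beta$. Rename the output labels by the best permutation. Since $\ip{\bar e_i}{\bar e_j}=\mathbb I[i=j]-1/k$ and $\kappa^2\ge1/2$,
\[
\sum_j\ip{u_j}{\mu_j}=\frac1n\sum_t\ip{X_t}{\mu_{\hat y_t}}\ge\kappa^2\beta-100k\rho\ge\frac\beta6 .
\]
So some $j$ has $\ip{u_j/2}{\mu_j}\ge\beta/(12k)\ge\rho$, and the test accepts. Two repetitions decide $\varphi$ with bounded error.
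\end{proof}

\section{Encoding a formula by matrix identities}\label{sec:encoding}

This section proves Proposition~\ref{prop:encoding}. We first pack the formula into a few small matrices. A \emph{matrix equation} in unknowns $M_1,\dots,M_g$ is an equation
\begin{equation}\label{eq:mateq}
\lambda_0M_iM_j+\sum_{l=1}^g\lambda_lM_l+K=0,
\end{equation}
where the scalars $\lambda_0,\dots,\lambda_g$ and the entries of the known matrix $K$ lie in $\F_2$.

\begin{lemma}\label{lem:matrix}
Fix $\gamma>0$. From $\varphi$ one can compute in polynomial time a system of matrix equations in $g=O_\gamma(\log^2N)$ unknown square matrices of size $m_0=O_\gamma(N^{(1+\gamma)/2})$. Over every $\F$, its solutions are in bijection with the satisfying assignments of $\varphi$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:behrend}, choose a constant $p$ and a set $Y$ such that $\Omega=(\Z/p\Z)\times Y$ has size at least $p^{2/(1+\gamma)}$. Let $r$ be minimal with $|\Omega|^r\ge3N$, and put $m_0=p^r$. Then $m_0\le p(3N)^{(1+\gamma)/2}$. Write $\odot$ for the entrywise product of vectors, and $u^\sigma$ for the vector $u$ composed with a permutation $\sigma$ of its index set.

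\paragraph{The formula as vector equations}
Repeat literals so that every clause has exactly three, and index the $3N$ occurrences by distinct elements of $\Omega^r$. Let $\sigma_1$ cyclically permute the occurrences of each variable. Let $\sigma_2$ cyclically permute the three occurrences in each clause. Both permutations fix the unused indices. Let $\nu$ be the indicator vector of the unnegated occurrences, and $\nu_0$ that of the unused indices. For $u\in\F^{\Omega^r}$, consider the equations
\begin{equation}\label{eq:vector}
u\odot u=u,\qquad u\odot\nu_0=0,\qquad u^{\sigma_1}=u,\qquad(u+\nu)\odot(u+\nu)^{\sigma_2}\odot(u+\nu)^{\sigma_2^2}=0 .
\end{equation}
The first three say that $u$ records a Boolean assignment. In that case $u+\nu$ indicates the false literals, so the fourth says that every clause is satisfied.

\paragraph{Entrywise products inside a matrix product}
Define linear maps $\mathsf L,\mathsf R:\F^\Omega\to\F^{p\times p}$ and $\mathsf O:\F^{p\times p}\to\F^\Omega$ by
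\[
\mathsf L(u)_{i,\,i+y}=u_{i,y},\qquad\mathsf R(v)_{i+y,\,i+2y}=v_{i,y},\qquad\mathsf O(M)_{i,y}=M_{i,\,i+2y}\qquad\big((i,y)\in\Omega\big).
\]
All other entries of $\mathsf L(u)$ and $\mathsf R(v)$ are zero. For $y''\in Y$, the $(i,i+2y'')$ entry of $\mathsf L(u)\mathsf R(v)$ is the sum of $u_{i,y}v_{i+y-y',y'}$ over $y,y'\in Y$ with $y+y'=2y''$. Only $y=y'=y''$ contributes, so $\mathsf O(\mathsf L(u)\mathsf R(v))=u\odot v$.

Identify $\F^{m_0\times m_0}$ with $(\F^{p\times p})^{\otimes r}$ through the Kronecker product. Checking on product vectors and using bilinearity gives
\begin{equation}\label{eq:subrank}
\mathsf O^{\otimes r}\big(\mathsf L^{\otimes r}(u)\,\mathsf R^{\otimes r}(v)\big)=u\odot v\qquad\text{for all }u,v\in\F^{\Omega^r}.
\end{equation}

\paragraph{A short matrix program}
Represent $u$ by the matrix $[u]=\mathsf L^{\otimes r}(u)$. Let $\mathsf L^+$ be a left inverse of $\mathsf L$ defined over $\F_2$. We evaluate~\eqref{eq:vector} by a straight-line program whose gates are constant matrices, matrix sums and matrix products.

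Every linear map on $\F^{p\times p}$ is a sum of at most $p^4$ maps of the form $M\mapsto KMK'$. So applying a linear map to one tensor factor costs $O(1)$ gates, and applying it to all factors costs $O(r)$ gates. By~\eqref{eq:subrank},
\[
[u\odot v]=(\mathsf{LO})^{\otimes r}\Big([u]\cdot(\mathsf{RL}^+)^{\otimes r}[v]\Big),
\]
so an entrywise product costs $O(r)$ gates.

Next suppose that $\sigma$ changes only coordinate $j$. For $e\in\Omega$, let $T_eu$ be the vector whose value at an index is the value of $u$ at that index with coordinate $j$ replaced by $e$. The map $T_e$ acts on one tensor factor, so $[T_eu]$ costs $O(1)$ gates. We have $u^\sigma=\sum_e\nu_e\odot T_eu$, where the known vector $\nu_e$ indicates the indices whose image under $\sigma$ has $j$th coordinate $e$. Thus $[u^\sigma]$ costs $O(r)$ gates. By Fact~\ref{fact:benes}, an arbitrary permutation costs $O(r^2)$ gates.

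Let $M_1$ be the input of the program. The condition $M_1=(\mathsf{LL}^+)^{\otimes r}M_1$ says that $M_1=[u]$ for a unique vector $u$. A program with $O(r^2)$ gates evaluates both sides of this condition and of each equation in~\eqref{eq:vector}. Introduce one unknown and one defining equation for each gate, and add the required equalities. Every gate is determined by $M_1$, so the solutions correspond bijectively to the solutions of~\eqref{eq:vector}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:encoding}]
Take the system of Lemma~\ref{lem:matrix} and put $m=4(g+1)m_0$. Since $q>2$, a quadratic form $Q(a,Ba)$ vanishes for all $a$ only if it is the zero polynomial. If it is not the zero polynomial, it vanishes on at most a $2/q$ fraction of the points, by the Schwartz--Zippel lemma. This gives Item~3 for any list of forms. We now give the list in three groups.

Split $a=(a_1,\dots,a_4)$ and $c=(c_1,\dots,c_4)$ into four equal parts, and write $c=Ba$ as $c_i=\sum_jB_{ij}a_j$. The first group of forms is
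\[
a_1\cdot c_1+a_2\cdot c_2,\qquad a_3\cdot c_3+a_4\cdot c_4,\qquad a_1\cdot c_3+a_4\cdot c_2,\qquad a_3\cdot c_1+a_2\cdot c_4 .
\]
The first two sum to $a\cdot c$, which gives Item~1. Their vanishing forces $B_{ij}=0$ whenever exactly one of $i,j$ lies in $\{1,2\}$. It also forces $B_{21}=B_{12}^\top$ and $B_{43}=B_{34}^\top$. The third form then forces $B_{22}=B_{33}=0$ and $B_{34}=B_{12}$, and the fourth forces $B_{11}=B_{44}=0$. So the four forms vanish identically if and only if
\[
Ba=(Ma_2,\ M^\top a_1,\ Ma_4,\ M^\top a_3)\qquad\text{for some matrix }M.
\]

Split each of $a_1,a_2,c_1,c_2$ further into pieces of length $m_0$, indexed by $[0],\dots,[g]$. Split $M$ into submatrices $M_{ij}$ accordingly. The second group begins with
\[
a_1[0]\cdot c_1[0]+\sum_{j\ge1}c_2[j]\cdot a_2[j]\ =\ a_1[0]^\top M_{00}\,a_2[0]+\sum_{i,j\ge1}a_1[i]^\top M_{ij}\,a_2[j].
\]
This vanishes identically if and only if $M_{00}=0$ and $M_{ij}=0$ for all $i,j\ge1$. Put $y=a_1[0]$ and $y'=a_2[0]$. For $i\ge1$, we now have $c_1[i]=M_{i0}\,y'$ and $c_2[i]=M_{0i}^\top\,y$. The rest of the second group consists of the forms $y\cdot c_1[i]+c_2[i]\cdot y'$ for $i\ge1$. They vanish identically if and only if $M_{i0}=M_{0i}$. Call this common value $M_i$.

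The third group has one form for each equation~\eqref{eq:mateq}, namely
\[
\lambda_0\,c_2[i]\cdot c_1[j]+\sum_l\lambda_l\,y\cdot c_1[l]+y^\top Ky'\ =\ y^\top\Big(\lambda_0M_iM_j+\sum_l\lambda_lM_l+K\Big)y'.
\]
It vanishes identically if and only if the equation holds. So the solutions $B$ correspond bijectively to the solutions of the matrix system, which gives Item~2.
\end{proof}

\section{Structure of the subspace $W$}\label{sec:subspace}

From now on, $\varphi$ has at most one satisfying assignment. If it has one, let $B$ be the corresponding solution and put
\[
x(a,b)=\psi(b\cdot Ba).
\]
Since $a\cdot Ba=0$ for all $a$, the form $b\cdot Ba$ is alternating, and so $x$ is invariant. Row $a$ of $x$ is the character with frequency $Ba$. Hence $x\in W$, and $\|x\|=1$. When $\varphi$ is unsatisfiable, we read the condition ``$c\ne Ba$'' as always true.

This section shows that rows are good samplers, and that no vector in $W$ has many large coefficients at frequencies other than $Ba$. Both statements come from one computation.

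\begin{lemma}\label{lem:average}
Let $f:\F^m\to\R$ and $c:\F^m\to\F^m$ satisfy $f(\lambda a)=f(a)$, $c(\lambda a)=\lambda c(a)$ and $a\cdot c(a)=0$, for all $a$ and all $\lambda\ne0$. Put
\[
\Phi=\E_{a,a'}f(a)f(a')\,\psi\big(c(a)\cdot a'+c(a')\cdot a\big).
\]
Then every invariant function $v$ satisfies
\[
\Big(\E_af(a)\,\hat v(a,c(a))\Big)^2\le\|v\|^2\cdot\frac{\|f\|^2+q\Phi}{q+1}.
\]
\end{lemma}

\begin{proof}
Let $y(a,b)=f(a)\psi(c(a)\cdot b)$, and let $\bar y=\E_g\,y\circ g$ be its orthogonal projection onto the invariant functions. The left side equals $\ip vy^2=\ip v{\bar y}^2\le\|v\|^2\|\bar y\|^2$. It remains to compute $\|\bar y\|^2=\E_g\ip y{y\circ g}$.

A $1/(q+1)$ fraction of the elements $g$ have $g_{12}=0$. For these, $g_{11}g_{22}=1$, and the hypotheses give $y\circ g=y$. So $\ip y{y\circ g}=\|f\|^2$.

Suppose instead that $\lambda=g_{12}\ne0$, and write $(a',b')=g(a,b)$. Then $a$ and $a'$ are independent and uniform. Since $\det g=1$ and the characteristic is two,
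\[
b=(a'+g_{11}a)/\lambda\qquad\text{and}\qquad b'=(a+g_{22}a')/\lambda .
\]
Therefore $y(a,b)\,y(a',b')=f(a)f(a')\,\psi\big((c(a)\cdot a'+c(a')\cdot a)/\lambda\big)$. Substituting $\lambda a'$ for $a'$ shows that the expectation is $\Phi$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sampling}
Let $v$ be an invariant real function. Then $\Var_a\big(\E_bv(a,b)\big)\le\|v\|^2/q$. Moreover, for each fixed scale $\ell$ in Construction~\ref{con:main},
\[
\E\Big(\frac1J\sum_{z\ne0}v(a,b_z)-\E v\Big)^2\le\frac2J\,\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Invariance gives $v(\lambda a,b/\lambda)=v(a,b)$. So $f(a)=\E_bv(a,b)-\E v$ satisfies $f(\lambda a)=f(a)$. Apply Lemma~\ref{lem:average} with $c=0$. Then $\Phi=(\E f)^2=0$, and we get $\|f\|^4\le\|v\|^2\|f\|^2/q$. This is the first claim.

Given $a$, the vectors $b_z$ with $z\ne0$ are uniform and pairwise independent. So the expected conditional variance of the average is at most $\|v\|^2/J$. Add the variance of the conditional mean, and use $J<q$.
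\end{proof}

\begin{lemma}[No false coefficients]\label{lem:unique}
If $v\in W$ and $\|v\|\le1$, then
\[
\Pr_a\big[\,|\hat v(a,c)|>\theta\text{ for some }c\ne Ba\,\big]\le\theta .
\]
\end{lemma}

\begin{proof}
Let $A$ be the set of nonzero $a$ for which such a $c$ exists, and put $Q=q^m$. Since $1/Q\le\theta/2$, it suffices to derive a contradiction from $|A|\ge\theta Q/2$.

Invariance gives $\hat v(\lambda a,\lambda c)=\hat v(a,c)$ for $\lambda\ne0$. So $A$ is a cone, and we can choose a witness $c(a)$ for each $a\in A$ in such a way that $c(\lambda a)=\lambda c(a)$. Let $f(a)$ be the sign of $\hat v(a,c(a))$. Outside $A$, set $c(a)=0$ and $f(a)=0$. Since $v\in W$, the cone
\[
S=\{(a,c(a)):a\in A\}
\]
lies in $\cZ$, and in particular $a\cdot c(a)=0$. Lemma~\ref{lem:average} now gives $\Phi\ge\theta^4/4-1/q\ge\delta$, where $\delta=\theta^4/8$.

\paragraph{Additive structure}
For $(a',c')\in\F^m\times\F^m$, put $F(a',c')=\E_af(a)\psi(c(a)\cdot a'+c'\cdot a)$. Then $\Phi=\E_{a'}f(a')F(a',c(a'))$, so Jensen's inequality gives $\sum_{w\in S}F(w)^4\ge\delta^4Q$. On the other hand, orthogonality of characters gives
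\[
\sum_{w\in\F^{2m}}F(w)^4\le Q^{-2}\cdot\#\{(w_1,\dots,w_4)\in S^4:w_1+w_2+w_3+w_4=0\}.
\]
Thus $S$ has at least $\delta^4Q^3\ge\delta^4|S|^3$ such quadruples. By Fact~\ref{fact:pfr}, there are an $\F_2$-subspace $H$ and a coset $H'$ of it with
\[
|H|\le Q\qquad\text{and}\qquad|S\cap H'|\ge Q/K,\qquad\text{where }K=\theta^{-O(1)}.
\]
The exponent is an absolute constant and $q=\theta^{-3/\theta-3}$, so $q>(4K)^{10}$.

Let $H_0=H\cap(\{0\}\times\F^m)$. The points of $S\cap H'$ have distinct first coordinates, so they lie in distinct cosets of $H_0$. Hence $|H|/|H_0|\ge Q/K$, which gives $|H_0|\le K$.

\paragraph{Linearity over $\F$}
The cone $S$ is a disjoint union of at most $Q/(q-1)$ punctured lines $\{\lambda w:\lambda\ne0\}$. Let $S'$ be the union of those that contain at least $(q-1)/(2K)$ points of $H'$. The other lines contain at most $Q/(2K)$ points of $H'$ in total, so $|S'|\ge Q/(2K)$.

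For $w\in S'$, consider the additive subgroup $\Lambda_w=\{\lambda\in\F:\lambda w\in H\}$. The set $\{\lambda:\lambda w\in H'\}$ is a coset of it, so $\Lambda_w$ has index at most $4K$ in $\F$. We claim that
\begin{equation}\label{eq:vertical}
\text{if a sum of at most nine elements of $S'$ equals $(0,c)$, then $c=0$.}
\end{equation}
Indeed, the corresponding subgroups $\Lambda_w$ have at least $q/(4K)^9>K$ common elements $\lambda$. Each of them gives a point $(0,\lambda c)\in H_0$. If $c\ne0$, these points are distinct, which contradicts $|H_0|\le K$.

Let $A'\subseteq A$ be the set of first coordinates of $S'$. It is a cone of density $\xi\ge1/(2K)$. The Fourier transform of its indicator is constant on punctured lines. By Parseval's identity, every coefficient at a nonzero frequency therefore has absolute value at most $\sqrt{\xi/(q-1)}$. It follows that the threefold convolution of the indicator is everywhere at least $\xi^3-\xi\sqrt{\xi/(q-1)}>0$. So every $a\in\F^m$ can be written as $a_1+a_2+a_3$ with $a_i\in A'$. Define
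\[
B'(a)=c(a_1)+c(a_2)+c(a_3).
\]
Apply~\eqref{eq:vertical} with six, nine and four terms. This shows, in turn, that $B'$ is well defined, that it is additive, and that it agrees with $c$ on $A'$. It commutes with scalars because $S'$ is a cone. So $B'$ is $\F$-linear.

Finally, $(a,B'a)\in\cZ$ for all $a\in A'$, and $A'$ has density greater than $2/q$. By Proposition~\ref{prop:encoding}, $B'$ is a solution. Hence $\varphi$ is satisfiable and $B'=B$. This contradicts $c(a)\ne Ba$ on $A'$.
\end{proof}

\section{Tail bounds from a random scale}\label{sec:tails}

Fix $V=(v_1,\dots,v_k)\in W^k$ with $\|V\|\le1$, and write $G=G_V$. Define the \emph{local energy}
\[
\cE=\frac1J\sum_{z\ne0}|V(a,b_z)|^2 .
\]
Then $\E\cE\le1$, and Parseval's identity on $\F_2^h$ gives
\begin{equation}\label{eq:parseval}
\sum_s|G(s)|^2=\frac{J+1}J\,\cE\le(1+\theta)\,\cE .
\end{equation}

If $\varphi$ is satisfiable, define $s^*=s^*(\omega)\in\F_2^h$ by $s^*_j=\mathrm{Tr}(b_j\cdot Ba)$. Then $x(a,b_z)=(-1)^{s^*\cdot z}$. So $G(s^*)$ is the average of the invariant function $xV$ over the sampled points. Put $M_V=\E[xV]=(\ip x{v_i})_{i\in[k]}$. Applying Lemma~\ref{lem:sampling} to each block gives
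\begin{equation}\label{eq:true}
\E G(s^*)=M_V\qquad\text{and}\qquad\E|G(s^*)-M_V|^2\le2\theta^5 .
\end{equation}
If $\varphi$ is unsatisfiable, we read ``$s\ne s^*$'' as always true.

\begin{lemma}\label{lem:good}
With probability at least $1-20k\sqrt\theta$ over $\omega$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\cE\le1+2\theta^{1/4}$.
\item For every $s\ne s^*$, every coordinate of $G(s)$ has absolute value at most $3\theta^{1/8}$.
\item If $\varphi$ is satisfiable, then $|G(s^*)-M_V|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:true}, Item (c) fails with probability at most $2\theta^3$.

Given $\ell$, call a point $(a,b)$ \emph{low} if $|V(a,b)|^2\le\theta J$, \emph{high} if $|V(a,b)|^2>J/\theta$, and \emph{middle} otherwise. These three sets are invariant.

\paragraph{Proof of (a)}
At most a $\theta/J$ fraction of the points are high. So, except with probability $\theta$, none of the $J$ sampled points is high.

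By~\eqref{eq:scales}, the intervals $(\theta J_\ell,J_\ell/\theta]$ are disjoint. Each point is therefore middle for at most one of the $1/\theta$ scales, and the expected contribution of the middle points to $\cE$ is at most $\theta$. Except with probability $\sqrt\theta$, this contribution is at most $\sqrt\theta$.

The function $|V|^2\,\mathbb I[\text{low}]$ is invariant, has mean at most $1$, and has second moment at most $\theta J$. By Lemma~\ref{lem:sampling}, its sample average has variance at most $2\theta$, given $\ell$. Except with probability $2\sqrt\theta$, the low points thus contribute at most $1+\theta^{1/4}$. These three bounds prove (a).

\paragraph{Proof of (b)}
On the events above, the high points contribute nothing to $G(s)$. The middle points contribute a vector of length at most $\theta^{1/4}$, by the Cauchy--Schwarz inequality. It remains to treat the low points.

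By Markov's inequality and Lemma~\ref{lem:unique}, the row $a$ satisfies the following, except with probability $(k+1)\theta$:
\[
\E_b|V(a,b)|^2\le1/\theta,\qquad\text{and}\qquad|\hat v_i(a,c)|\le\theta\quad\text{for all $i$ and all $c\ne Ba$.}
\]
Fix such a row, a scale $\ell$ and a block $i$. Let $f(b)=v_i(a,b)\,\mathbb I[(a,b)\text{ is low}]$. Since $\theta J\ge\theta^{-4}$,
\[
\E_b|f(b)-v_i(a,b)|\le\frac{\E_b|V(a,b)|^2}{\sqrt{\theta J}}\le\theta .
\]
So truncation changes each Fourier coefficient by at most $\theta$. Put $f_0=f-\hat f(Ba)\,x(a,\cdot)$ if $\varphi$ is satisfiable, and $f_0=f$ otherwise. Then
\[
\max_c|\hat f_0(c)|\le2\theta,\qquad\|f_0\|^2\le1/\theta,\qquad\max_b|f_0(b)|\le2\sqrt{\theta J}.
\]
Let $g(s)=\frac1J\sum_{z\ne0}(-1)^{s\cdot z}f_0(b_z)$. Expanding the fourth power gives
\[
\sum_sg(s)^4=\frac{J+1}{J^4}\sum_{\substack{z_1,\dots,z_4\ne0\\z_1+z_2+z_3+z_4=0}}\ \prod_{j=1}^4f_0(b_{z_j}).
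\]
We take the expectation over $b_1,\dots,b_h$. There are three types of terms.
\begin{itemize}[leftmargin=*]
\item At most $J^3$ terms have four distinct indices. In such a term, $z_1,z_2,z_3$ are linearly independent, so $b_{z_1},b_{z_2},b_{z_3}$ are independent and uniform, and $b_{z_4}$ is their sum. The expectation is $\sum_c\hat f_0(c)^4\le4\theta$.
\item At most $3J^2$ terms consist of two different pairs of equal indices. Each has expectation $\|f_0\|^4\le\theta^{-2}$.
\item The remaining $J$ terms have four equal indices. Each has expectation $\E f_0^4\le4J$.
\end{itemize}
Therefore
\[
\E\sum_sg(s)^4\le8\theta+\frac{6\theta^{-2}+8}J\le9\theta .
\]
Except with probability $9\sqrt\theta$, we have $\max_s|g(s)|\le\theta^{1/8}$.

For $s\ne s^*$, the character removed from $f$ contributes $-\hat f(Ba)/J$ to the $i$th coordinate of $G(s)$. This has absolute value at most $\theta$. So that coordinate has absolute value at most $\theta^{1/8}+\theta^{1/4}+\theta\le3\theta^{1/8}$. A union bound over the $k$ blocks proves (b), and the failure probabilities sum to at most $20k\sqrt\theta$.
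\end{proof}

\section{Overall analysis of Construction~\ref{con:main}}\label{sec:wrapup}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Put $\zeta=6\sqrt k\,\theta^{1/8}$. For $C_0$ sufficiently large, we have
\begin{equation}\label{eq:params}
\begin{gathered}
(1-\eta)(1+\theta)(1+2\theta^{1/4})\le1-\eta/2,\qquad 4k\theta\le\min(\eta,\rho^2),\\
\zeta+20k\sqrt\theta\le\tau,\qquad\zeta^2/\eta^2\le\tau .
\end{gathered}
\end{equation}
Equation~\eqref{eq:sample} shows that $X\in W^k$. It therefore suffices to consider directions $V\in W^k$ with $\|V\|\le1$. For such a direction,
\[
\ip XV=\sum_sR_s,\qquad\text{where }R_s=\kappa\ip{\bar e_{\col(s)}}{G(s)}.
\]
Given $\omega$, the variables $R_s$ are independent and have mean zero. The variance of $R_s$ is at most $\kappa^2|G(s)|^2/k$. By~\eqref{eq:parseval},
\begin{equation}\label{eq:var}
\sum_s\Var(R_s\mid\omega)\le(1-\eta)(1+\theta)\,\cE .
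\end{equation}

\paragraph{Size and sampling}
The bound on $\log d=\log k+2m\log q$ follows from the choice of $q$. The space $W$ is defined by $\poly(d)$ rational linear equations, so $\Pi$ can be computed exactly in time $\poly(d,N)$. Since $2^h\le q$, the same is true of $X$. We have $|V(a,b)|\le q^m$ at every point, so $\|X\|\le\kappa q^{m+1}\le d$. Averaging~\eqref{eq:var} over $\omega$ gives $\E XX^\top\preceq I_d$. This proves Item~\ref{it:basic}.

\paragraph{Components and their means}
Suppose that $\varphi$ is satisfiable. Let $P_i$ be the law of $X$ given $\col(s^*)=i$. The label $\col(s^*)$ is uniform and independent of $\omega$, so $D_\varphi=\frac1k\sum_iP_i$. Under $P_i$, the law of $\omega$ is unchanged. Given $\omega$, the colors $\col(s)$ for $s\ne s^*$ are still independent and uniform.

By~\eqref{eq:true}, the mean of $\ip XV$ under $P_i$ is $\kappa\ip{\bar e_i}{M_V}$. Hence $\mu_i$ is the function $\kappa\,x\,\bar e_i$, and $\ip{\mu_i}{\mu_j}=\kappa^2\ip{\bar e_i}{\bar e_j}$. Under $P_i$, we can write
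\begin{equation}\label{eq:split}
\ip{X-\mu_i}V=Y+R,\qquad\text{where }Y=\kappa\ip{\bar e_i}{G(s^*)-M_V}\text{ and }R=\sum_{s\ne s^*}R_s .
\end{equation}
If $\varphi$ is unsatisfiable, then $D_\varphi$ has mean zero, and the same decomposition holds for $D_\varphi$ with $Y=0$. The next two paragraphs apply to both cases.

\paragraph{Covariance}
The variable $Y$ depends only on $\omega$, and $\E[R\mid\omega]=0$. By~\eqref{eq:true}, \eqref{eq:params} and~\eqref{eq:var},
\[
\E(Y+R)^2\le2k\theta^5+(1-\eta)(1+\theta)\le1 .
\]

\paragraph{Tails}
We show that $\Pr[Y+R\ge t]\le e^{-t^2/2}+\tau$ for all $t\ge0$. If $t\le\zeta$, the right side is at least one. If $t\ge\eta/\zeta$, Chebyshev's inequality bounds the left side by $\zeta^2/\eta^2\le\tau$.

In the remaining range, fix an $\omega$ that satisfies the conclusions of Lemma~\ref{lem:good}. Then $|Y|\le\zeta$, every term of $R$ has absolute value at most $6\kappa\theta^{1/8}\le\zeta$, and $\Var(R\mid\omega)\le1-\eta/2$. Bernstein's inequality gives
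\[
\Pr[R\ge t-\zeta\mid\omega]\le\exp\Big(-\frac{(t-\zeta)^2}{2-\eta+2\zeta t/3}\Big)\le e^{-(t-\zeta)^2/2}\le e^{-t^2/2}+\zeta .
\]
The last step uses that $e^{-t^2/2}$ is $1$-Lipschitz. Adding the probability $20k\sqrt\theta$ of the other values of $\omega$ gives the claim. This proves Item~\ref{it:no}, and shows that each $P_i$ is $\tau$-light.

\paragraph{Variance along the means}
The decomposition~\eqref{eq:split} is linear in $V$, so we may apply it to $V=\mu_j$. In this case $G(s^*)=M_V=\kappa\bar e_j$, and $G(s)=-\kappa\bar e_j/J$ for each of the other $J$ values of $s$. Thus $Y=0$ and $\Var(R\mid\omega)\le\kappa^4/(kJ)\le k\theta^5\le\rho^2$. This completes Item~\ref{it:yes}.

\paragraph{The test}
Given $u$, compute $V=\Pi u=(v_1,\dots,v_k)$. Accept if, for some block $v_j$, more than half of the rows have a Fourier coefficient of absolute value greater than $\theta$. If $\varphi$ is unsatisfiable, Lemma~\ref{lem:unique} shows that the test rejects.

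Suppose that $\varphi$ is satisfiable and $|\ip u{\mu_i}|\ge\rho$. Then $|M_V|\ge\rho/\sqrt k$, so some block has $|\ip x{v_j}|\ge\rho/k\ge2\theta$. The coefficient $\hat v_j(a,Ba)$ is the average of the invariant function $xv_j$ over row $a$. By Lemma~\ref{lem:sampling} and Chebyshev's inequality, it differs from $\ip x{v_j}$ by less than $\theta$, except on a $1/(q\theta^2)<1/2$ fraction of the rows. So the test accepts. This proves Item~\ref{it:test}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We may assume $\tau\le1/2$. Apply Construction~\ref{con:main} with $\eta=\rho=\gamma=0.1$, and keep only the first block of each sample. This block depends on the coloring only through the set $\col^{-1}(1)$. So, if $\varphi$ is satisfiable, the components $P_2,\dots,P_k$ have the same marginal on it. We obtain a mixture of two $\tau$-light distributions with weights $1/k$ and $1-1/k$. Their means are $\kappa(1-1/k)x$ and $-(\kappa/k)x$, at distance $\kappa\ge0.9\sqrt k$.

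The first mean has norm at least $0.45\sqrt k$. A vector within $0.2\sqrt k$ of it therefore has, after normalization, inner product at least $1/2$ with $x$. Place this unit vector in the first block, with zeros elsewhere. The result has inner product at least $\rho$ with $\mu_1$. So we can decide $\varphi$ by running the test of Theorem~\ref{thm:formal} on each normalized vector in the list. This takes time $\poly(d,N)=2^{o(N)}$, which contradicts Fact~\ref{fact:eth}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{A principal component suffices above $\sqrt{2k}$}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{it:easy}]
We use the first $\sqrt n$ samples to build a randomized labeling rule, and apply the rule independently to the other samples. Every expectation that we estimate is of a function bounded by $\poly(d)$. So all estimates have any desired inverse-polynomial accuracy, with high probability, once $n$ is a large enough polynomial.

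The rule uses only the labels $1$ and $2$. Let $p_i$ be its probability of giving label $1$ to a sample from $P_i$. Matching these two labels to components $i$ and $j$ gives accuracy $(1+p_i-p_j)/k-o(1)$. It is therefore enough to obtain $p_i-p_j\ge\eta/(40k)$ for some $i,j$.

Put $\epsilon=\eta/(100k)$ and $R=\sqrt{d/\epsilon}$. Each component has mass at least $1-\epsilon$ within distance $R$ of its mean. Move the origin to the first sample. With probability at least $1-\epsilon$, some component then has mass at least $1-\epsilon$ in the ball of radius $2R$ about the origin. Estimate the mass of $D$ outside this ball to within $1/(8k)$. We learn either that it is at least $1/(4k)$, or that it is at most $1/(2k)$. In the first case, labeling by membership in the ball gives $p_i-p_j\ge1/(4k)-\epsilon$ for some $i,j$, and we are done.

In the second case, every component has at least half of its mass in the ball. So $\|\mu_i\|\le3R$ and $\E_{P_i}\|X\|^2\le10R^2$ for all $i$. Replace every sample of norm greater than $10R^2/\epsilon$ by zero. Under each component, this happens with probability at most $\epsilon^2/(10R^2)$. It moves each mean by at most $\epsilon$, and it leaves each covariance at most $(1+\epsilon^2)I_d$. From now on we work with this bounded mixture, whose separation is at least $(1+0.9\eta)\sqrt{2k}$.

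The covariance matrix of the $k$ means has rank at most $k-1$. Its trace is
\[
\frac1{2k^2}\sum_{i,j}\|\mu_i-\mu_j\|^2\ge(k-1)(1+0.9\eta)^2 .
\]
So it has an eigenvalue of at least $1+1.8\eta$, and so does the covariance of the mixture. The top eigenvector $v$ of the empirical covariance therefore has $\Var\ip Xv\ge1+1.5\eta$.

Let $Y$ be $\ip Xv$ standardized to have mean zero and variance one, and let $y_i=\E_{P_i}Y$. Then $\E_{P_i}Y^2\le k$, $\sum_iy_i=0$, and
\[
\frac1k\sum_iy_i^2\ge1-\frac{1+\epsilon^2}{1+1.5\eta}\ge\frac\eta2 .
\]
Hence $y_i-y_j\ge w$ for some $i,j$, where $w=\sqrt{\eta/2}$. Let $Y'$ be $Y$ clipped to the interval $[-T,T]$, with $T=4k/w$. Clipping moves each component mean by at most $k/T=w/4$. Give label $1$ with probability $\frac12+\frac{Y'}{2T}$. Then $p_i-p_j\ge w/(4T)=\eta/(32k)$, which leaves room for the error in estimating the standardization.
\end{proof}

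\subsection{Identifiability at logarithmic separation}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Put $t=\sqrt{2\ln(1000k)}$. A $\tau$-light distribution exceeds its mean by $t$ in a given direction with probability at most $1/(500k)$.

Intersections of at most $k$ open halfspaces have VC dimension $O(dk\log k)$. So, for $n\ge d\cdot\poly(k)$, the following hold with probability at least $2/3$. The empirical distribution is within $1/(10k)$ of $D$ on every such set. The empirical distribution of the samples from $P_i$ is within $1/500$ of $P_i$ on every such set, for each $i$.

The estimator picks any $D'\in\cM(k,\Delta,\tau)$ that is within $1/(10k)$ of the empirical distribution on all these sets. It labels each sample by the nearest of the means $\mu'_1,\dots,\mu'_k$ of $D'$. Note that $D$ and $D'$ differ by at most $1/(5k)$ on these sets.

We claim that each $\mu_i$ is within $2t$ of some $\mu'_j$. Suppose not. Let $u_j$ be the unit vector pointing from $\mu_i$ to $\mu'_j$, and put
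\[
K=\{y:\ip{y-\mu_i}{u_j}<t\text{ for all }j\}.
\]
Then $D(K)\ge(1-1/500)/k$. Every $y\in K$ satisfies $\ip{y-\mu'_j}{-u_j}>t$ for all $j$, so $D'(K)\le1/(500k)$. This is a contradiction.

Since $\Delta>4t$, we can renumber the means so that $\|\mu_i-\mu'_i\|\le2t$ for all $i$. Then $\|\mu'_i-\mu'_j\|\ge6t$ for $i\ne j$. A point at least as close to $\mu'_j$ as to $\mu'_i$ exceeds $\mu_i$ by at least $t$ in the direction of $\mu'_j-\mu'_i$. So $P_i$ has mass at least $1-1/500$ in the open Voronoi cell of $\mu'_i$. This cell is an intersection of $k-1$ open halfspaces, and hence it contains at least $99\%$ of the samples from $P_i$.
\end{proof}

\end{document}
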